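# Which Condition Number Does ADMM See on a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every edge of a graph carries the same quadratic cost, the convergence rate of the distributed Alternating Direction Method of Multipliers (ADMM) is determined by a spectral gap. We ask what happens when the edges carry different convex costs, each with its own curvature bounds. The topology turns out to decide which of these bounds matter: strong convexity is needed only across cuts, and smoothness only around cycles. Distributed ADMM has a uniform linear rate if and only if every cut contains a strongly convex edge and every cycle contains a smooth edge. For ill-conditioned problems its optimally tuned rate is $1-\sqrt{2\lambda\nu}$ to leading order, where $\lambda$ is a spectral gap on cuts and $\nu$ is a spectral gap on cycles. We then determine, for every graph and all curvature bounds, the exact optimal rate of deterministic methods that access the edge costs through rounds of proximal queries. A suitably scaled ADMM attains this rate. The resulting condition number of the network compares a cut with a cycle only when the two share an edge.

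## I. Introduction

Large optimization problems are often divided among agents, each responsible for one term of the objective, and ADMM is a standard way to coordinate them [3]. Its speed depends both on the network and on the curvature of the terms. França and Bento [1,2] isolated the first effect by placing the same cost $\frac12(z_i-z_j)^2$ on every edge. They found the optimally tuned rate $1-\sqrt{2\delta}+O(\delta)$, where $\delta$ is the spectral gap of the random walk on the graph.

Here we study how the two effects interact. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with at least one cycle. Parallel edges are allowed, loops are not, and each edge has a fixed orientation. We consider

$$
\min_{z_i\in\mathbb R^k}\ \sum_{e=(i,j)\in\mathcal E} f_e(z_i-z_j),\qquad f_e\in\mathcal F(\mu_e,L_e),\qquad 0\le\mu_e<L_e\le\infty. \tag{1}
$$

The class $\mathcal F(\mu,L)$ consists of the closed proper $\mu$-strongly convex functions with $L$-Lipschitz gradient. No differentiability is required when $L=\infty$. We call an edge *strongly convex* if $\mu_e>0$, and *smooth* if $L_e<\infty$. Problem (1) covers estimation from relative measurements of unequal quality, total variation terms, and constraints on differences.

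The standard sharp bounds for ADMM would use a ratio such as $\max_eL_e/\mu_e$, which is infinite as soon as one edge is nonsmooth. This ratio can be very misleading. On a tree the differences are independent variables, so the problem decouples whatever the curvatures are. On two parallel edges, by contrast, (1) is a general sum of two functions. Our question is which of the numbers $\mu_e,L_e$ affect the rate on a given graph, and through what combination.

We say that an algorithm has rate $\tau$ if its worst-case error decays like $\tau^t$. The worst case is taken over the functions in (1) and over the dimension $k$. We call $1/(1-\tau)$ the *convergence time*.

Section II discusses earlier work and Section III sets up the algorithm. Our contributions are then the following.

1. In Section IV we give a necessary and sufficient topological condition for the algorithm of [1] to have a uniform linear rate. We also compute its optimal tuning and rate to leading order.
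2. In Section V we find the exact optimal rate among all deterministic proximal methods, together with an ADMM that attains it.
3. In the same section we express this optimal rate through the cuts and cycles of $\mathcal G$.

All proofs are given in the appendices.

## II. Related Work

The closest results on the algorithm are [1,2], which treat identical quadratic costs by computing a spectrum. Rates and edge weights for ADMM have also been studied when the costs sit on the vertices [8–11]. For total variation problems, preconditioners have been built from forests [12]. Explicit linear rates for convex costs [4–6] impose strong convexity or smoothness on an entire block of the splitting. Error bounds [7] allow weaker assumptions, with constants that depend on the instance. Our results apply even when no edge is both smooth and strongly convex.

Giselsson and Boyd [4] proved the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and proposed minimizing $\kappa$ by diagonal scaling. Briceño-Arias and Roldán [13] improved two-function splitting by moving known curvature between the functions. The upper bound in Theorem 4 combines these two ideas. What is new there is the matching lower bound against all methods, for each graph and each set of curvature bounds.

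Known lower bounds for distributed and proximal methods [15–17] use chain-like functions and the resisting oracle of [14], and so do we. They concern common curvature bounds or specially chosen networks. It is also known that agent-specific nonsmooth terms can rule out a dimension-free linear rate [18]. Our hard instances are built from the optimality conditions for diagonal scaling, a subject that goes back to [22,23].

Problem (1) is a monotone electrical network in the sense of Minty and Rockafellar [19,21]. Conditions on cycles and cuts are classical for the existence and uniqueness of solutions of such networks [20]. We show that they also govern convergence rates. Lemma 6 below is an elementary graph case of the boundedness of scaled projections [24].

## III. Distributed ADMM with Convex Edge Costs

Write $(\nabla z)_e=z_i-z_j$ for $e=(i,j)$. A *tension* is an array of the form $\xi=\nabla z$. A *circulation* is an array $p$ orthogonal to all tensions, that is, a flow conserved at every vertex. Arrays may take values in $\mathbb R^k$, and matrices act on each coordinate separately. We write $|\cdot|$ for the Euclidean norm and $d_i$ for the degree of vertex $i$. We set $M=|\mathcal E|+1$ and $1/\infty=0$, and define

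$$
\|\xi\|_\mu^2=\sum_e\mu_e|\xi_e|^2,\qquad \|p\|_{1/L}^2=\sum_e|p_e|^2/L_e .
$$

The *cut gap* $\lambda$ and the *cycle gap* $\nu$ are

$$
\lambda=\min\Big\{\|\nabla z\|_\mu^2:\ \sum_i d_iz_i=0,\ \sum_i d_i|z_i|^2=1\Big\},\qquad
\nu=\min\big\{\|p\|_{1/L}^2:\ p\text{ a circulation},\ |p|=1\big\}. \tag{2}
$$

Neither depends on $k$. We have $\lambda>0$ exactly when every cut contains a strongly convex edge. We have $\nu>0$ exactly when every cycle contains a smooth edge.

Following [1], each edge $e=(i,j)$ keeps copies $x_{ei},x_{ej}$ of its two variables. Let $(Sz)_{ei}=z_i$, and let $B=S(S^\top S)^{-1}S^\top$ be the projector that averages the copies at each vertex. With penalty $\rho>0$ and relaxation $\gamma\in(0,2)$, distributed ADMM is

$$
\begin{aligned}
s^t&=Bw^t=Sz^t,\\
x^t&=\arg\min_x\ \sum_{e=(i,j)} f_e(x_{ei}-x_{ej})+\tfrac\rho2\,|x-(2s^t-w^t)|^2,\\
w^{t+1}&=w^t+\gamma\,(x^t-s^t).
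\end{aligned}\tag{3}
$$

This is the message passing scheme of [1], written in the variable $w=Sz+u$, where $u$ is the scaled dual variable. The messages $n=(2B-I)w$ used there are an isometric image of $w$.

The following change of variables separates the known curvature from the unknown part of each cost. Put $\Delta_e=L_e-\mu_e$ and relate pairs $(y,v)$ to pairs $(\xi,p)$ by

$$
\xi_e=y_e+v_e/\Delta_e,\qquad p_e=v_e+\mu_e\xi_e. \tag{4}
$$

Define a quadratic form by

$$
\langle y,Yy\rangle=\min_{\xi\ \text{tension}}\ \sum_e\Big(\mu_e|\xi_e|^2+\Delta_e|\xi_e-y_e|^2\Big), \tag{5}
$$

where $\Delta_e=\infty$ stands for the constraint $\xi_e=y_e$.

**Lemma 1.** *Assume $\lambda\nu>0$.*

1. *The functions $f_e\in\mathcal F(\mu_e,L_e)$ correspond bijectively to the closed proper convex functions $g_e$, in such a way that $p_e\in\partial f_e(\xi_e)$ if and only if $v_e\in\partial g_e(y_e)$. For such pairs, $f_e(\xi_e)=g_e(y_e)+\frac{\mu_e}2|\xi_e|^2+\frac{1}{2\Delta_e}|v_e|^2$.*
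2. *The matrix $Y$ is finite and positive definite. In (4), $\xi$ is a tension and $p$ is a circulation if and only if $v=-Yy$. In that case*
$$
\langle y,Yy\rangle=\|\xi\|_\mu^2+\sum_e|v_e|^2/\Delta_e. \tag{6}
$$
3. *There is a unique pair of a tension $\xi^\star$ and a circulation $p^\star$ with $p^\star_e\in\partial f_e(\xi_e^\star)$ for all $e$. Every $z^\star$ with $\nabla z^\star=\xi^\star$ solves (1).*

## IV. Computing the Rate of ADMM from Cuts and Cycles

Whenever (3) has a fixed point, its iterates converge to one, which we denote by $w^\infty$. Let $\tau_A(\rho,\gamma)$ be the supremum of $\limsup_t|w^t-w^\infty|^{1/t}$ over all such instances of (1) and all initial states. Set $\tau_A(\rho)=\inf_\gamma\tau_A(\rho,\gamma)$ and $\tau_A^\star=\inf_\rho\tau_A(\rho)$.

**Theorem 2 (Cuts, cycles and distributed ADMM).** *If every cut contains a strongly convex edge and every cycle contains a smooth edge, then $\tau_A(\rho,\gamma)<1$ for all $\rho,\gamma$. Otherwise $\tau_A(\rho,\gamma)=1$ for all $\rho,\gamma$. In the first case, put*

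$$
X=\max\Big\{\frac\rho\lambda,\ \frac2{\rho\nu}\Big\}.
$$

*Then*

$$
\frac X2-2M\ \le\ \frac1{1-\tau_A(\rho)}\ \le\ \frac X2+8M\max\{\sqrt X,\,M\}. \tag{7}
$$

The two terms in $X$ correspond to two ways of being slow. A large penalty makes the variables move slowly across a weak cut. A small penalty makes the multipliers adjust slowly around a stiff cycle. The error terms in (7) involve no other feature of the curvature bounds. Balancing the two terms gives a tuning rule.

**Corollary 3 (Optimal tuning).** *As $M^4\lambda\nu\to0$,*

$$
1-\tau_A^\star=\sqrt{2\lambda\nu}\,\Big(1+O\big(M(\lambda\nu)^{1/4}\big)\Big),
$$

*with an absolute implied constant. The parameters $\rho=\sqrt{2\lambda/\nu}$ and $\gamma=2-M/\sqrt X$ achieve this estimate.*

For unit curvature we have $\lambda=\delta$ and $\nu=1$, so the leading term takes the form $\sqrt{2\delta}$ found in [1]. The two results hold in different regimes, however, and neither implies the other.

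For identical quadratics, [1] also shows that ADMM cannot gain much more than a square root over gradient descent. This limit disappears with unequal curvature. Take a ring whose edges have bounds $[1,2]$, except for one with bounds $[1,N]$. Gradient descent with a fixed step needs a step of at most $1/N$, so its worst-case time is at least $N/4$. For ADMM we have $\lambda=\delta$ and $\nu\ge1/4$, and its time stays bounded even at $N=\infty$.

## V. Comparison with All Proximal Methods

We now ask how much of the cost in Theorem 2 is due to the problem itself. Throughout this section $\lambda\nu>0$.

A *query* to edge $e$ is a triple $(\alpha,\beta,n)$ with $n\in\mathbb R^k$. It must satisfy $\alpha+\beta h>0$ for every finite $h\in[\mu_e,L_e]$, and $\beta>0$ if $L_e=\infty$. The answer is the unique pair with

$$
p\in\partial f_e(\xi),\qquad \alpha\xi+\beta p=n,
$$

together with the value $f_e(\xi)$. Ordinary proximal maps are the case $\alpha,\beta>0$, and gradients are the case $\beta=0$.

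A *$t$-round method* is a deterministic procedure that knows $\mathcal G$ and the curvature bounds. In each round it submits a batch of queries, chosen from the answers of earlier rounds. The batch size may be any number that does not depend on $k$. All other computation and communication is free. After $t$ rounds the method outputs $z$. Let $\varepsilon_t$ be the infimum, over all such methods, of the worst error $|\nabla z-\xi^\star|$ on instances with $|\xi^\star|^2+|p^\star|^2\le1$.

Define the *condition number of the network* $\kappa$ as the least number for which some positive diagonal matrix $P=\operatorname{diag}(\rho_e)$ satisfies

$$
\kappa^{-1/2}P\preceq Y\preceq\kappa^{1/2}P. \tag{8}
$$

After rescaling $P$, this is a semidefinite program. Its minimum is attained by compactness.

Apply ADMM with $\gamma=2$ and these penalties to $\sum_eg_e(y_e)+\frac12\langle y,Yy\rangle$. Starting from $n^0=0$, it reads

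$$
\begin{aligned}
&\text{solve }\ \rho_ey_e+v_e=n^t_e,\quad v_e\in\partial g_e(y_e),\qquad\text{and set }\ m^t=Py-v;\\
&\bar y^t=(P+Y)^{-1}m^t,\qquad n^{t+1}=(P-Y)\bar y^t .
\end{aligned}\tag{9}
$$

By (4), the first line is one query per edge, with $\beta=1-\rho_e/\Delta_e$ and $\alpha=\rho_e-\beta\mu_e$. The second line amounts to solving a weighted Laplacian system. The output is the minimizing tension in (5) for the last $\bar y^t$.

**Theorem 4 (Exact optimal rate).** *Let $\tau^\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are constants $C_1,C_2>0$, depending only on the graph and the curvature bounds, such that*

$$
C_1(\tau^\star)^t\le\varepsilon_t\le C_2(\tau^\star)^t\qquad\text{for all }t\ge1.
$$

*Iteration (9) attains the upper bound. Its penalties can also be chosen so that all queries are ordinary proximal maps, at the price of increasing the convergence time by less than $1$.*

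### A. The condition number in terms of cuts and cycles

Consider

$$
K=\sup_{\xi,\,p}\frac{\sum_e|\xi_e|\,|p_e|}{\|\xi\|_\mu\,\|p\|_{1/L}},
\qquad
\kappa_0=\max_{\mathcal B\cap\mathcal C\neq\emptyset}\ \frac{\min_{e\in\mathcal C}L_e}{\max_{e\in\mathcal B}\mu_e}. \tag{10}
$$

The supremum runs over nonzero tensions $\xi$ and circulations $p$ in any dimension. The maximum runs over cuts $\mathcal B$ and cycles $\mathcal C$ that share an edge. Tensions and circulations are always orthogonal, and $K$ measures how much their magnitudes can nevertheless overlap.

**Theorem 5 (Topological form of the condition number).** *We have $|\sqrt\kappa-K|\le1$. Consequently*

$$
\frac K2\le\frac1{1-\tau^\star}\le\frac K2+1 .
$$

*Moreover, $\frac2M\sqrt{\kappa_0}\le K\le M^2\sqrt{\kappa_0}$ and $K\le\sqrt{2/(\lambda\nu)}$.*

Thus the leading term $1/\sqrt{2\lambda\nu}$ for algorithm (3) combines the weakest cut with the stiffest cycle, wherever they lie. The optimal method pays for such a pair only if they meet.

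The difference can be arbitrarily large on a fixed graph. Take two triangles sharing a vertex, with bounds $[1,2]$ on one and $[N,2N]$ on the other. Then $K\le\sqrt2$, whereas $\lambda\le6/5$ and $\nu\le1/(2N)$. Algorithm (3) therefore needs time of order at least $\sqrt N$.

### B. Examples

For positive numbers $(h_e)$, let $h_{\max}$ be the largest and $h_{\rm rest}$ the sum of the others. Set

$$
\Psi(h)=\begin{cases}h_{\max}+h_{\rm rest}&\text{if } h_{\max}\le h_{\rm rest},\\[2pt] 4\big/\big(h_{\max}^{-1}+h_{\rm rest}^{-1}\big)&\text{otherwise.}\end{cases}
$$

The following values are verified in Appendix D.

| | Network | Curvature bounds | $K^2$ |
|---|---|---|---|
| (a) | any graph with a cycle | $[\mu,L]$ on all edges | $L/\mu$, which also equals $\kappa$ |
| (b) | parallel edges on two vertices | arbitrary | $\Psi(L)\big/\sum_e\mu_e$ |
| (c) | ring | arbitrary | $\Psi(1/\mu)\big/\sum_eL_e^{-1}$ |
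| (d) | any graph with a cycle | $[1,\infty]$ on a spanning tree, $[0,1]$ elsewhere | $4\sigma^2$ |

In (d), $\sigma$ is the largest singular value of the matrix $F$ that expresses the differences on non-tree edges through those on tree edges.

Row (a) shows that with identical bounds the optimal rate does not depend on the graph at all. Row (b) is the minimization of a sum of functions, and row (c) is resource allocation. In (b), one arbitrarily stiff term costs at most a factor of four in $K^2$. In (d), every edge has $L_e/\mu_e=\infty$, yet both (3) and (9) converge linearly.

## VI. Final Remarks

The curvature of an edge affects ADMM through the cuts and cycles that contain it. This gives an exact criterion for uniform linear convergence of the message passing algorithm, an asymptotically optimal tuning, and the exact optimal rate of proximal methods on every network.

The results have limits. Theorem 2 identifies the leading term only when $X\gg M^2$, and for $X\le M^2$ its upper bound is just $O(M^2)$. Theorem 4 concerns deterministic methods in unrestricted dimension. It counts rounds of queries and does not count the communication needed for the Laplacian solves. It would be interesting to know how close a method with only local averaging can come to the time $K/2$.

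## Appendix A: Proof of Lemma 1

**Part 1.** Let $h=f_e-\frac{\mu_e}2|\cdot|^2$. If $L_e=\infty$, take $g_e=h$. Otherwise, $h$ is convex with $\Delta_e$-Lipschitz gradient if and only if $h^*-\frac1{2\Delta_e}|\cdot|^2$ is closed, proper and convex [26, Theorem 18.15]. Call this function $g_e^*$. Then $v=\nabla h(\xi)$ if and only if $\xi-v/\Delta_e\in\partial g_e^*(v)$, which is the claimed equivalence. The formula for $f_e(\xi_e)$ follows from the Fenchel equality.

**Part 2.** The nonsmooth edges form a forest, so the constraints in (5) are feasible for every $y$. Hence $Y$ is finite. If the minimum vanishes, then $y$ is a tension that vanishes on the strongly convex edges. These edges connect the graph, so $y=0$.

The Lagrange conditions for (5) say exactly that there is a $v$ for which $\xi$ in (4) is a tension and $p$ is a circulation. Take any such $v$. For any $y'$ and any tension $\xi'$, convexity of each term gives

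$$
\tfrac12\sum_e\big(\mu_e|\xi'_e|^2+\Delta_e|\xi_e'-y_e'|^2\big)\ge\tfrac12\langle y,Yy\rangle+\langle p,\xi'-\xi\rangle-\langle v,y'-y\rangle .
$$

The middle term is zero. So $-v$ is the gradient of $\frac12\langle y,Yy\rangle$, that is, $v=-Yy$. Since such a $v$ exists for every $y$, the converse holds too. Evaluating (5) at its minimizer $\xi$ gives (6).

**Part 3.** By parts 1 and 2, the pairs in question correspond to the solutions of $0\in\partial g(y)+Yy$, where $g=\sum_eg_e$. There is exactly one, because $Y\succ0$. Optimality of $z^\star$ follows by summing the subgradient inequalities. ∎

## Appendix B: Proof of Theorem 2

We begin with two lemmas about electrical flows. For an array $x$ on the $2|\mathcal E|$ copies, write $\hat x_e=(x_{ei}-x_{ej})/\sqrt2$. Call $x$ *antisymmetric* if $x_{ei}=-x_{ej}$ on every edge. An antisymmetric $x$ satisfies $Bx=0$ exactly when $\hat x$ is a circulation. Let $\Pi$ be the projector onto $\mathbf 1^\perp$.

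Let $c_e\ge0$ be finite weights whose support connects the graph. Let $Q$ be the symmetric matrix with $\langle x,Qx\rangle=\sum_ec_e|\hat x_e|^2$, and let $\Gamma$ be the pseudoinverse of $BQB$. Then $\Gamma$ is symmetric, its range is $\operatorname{range}B\cap\mathbf 1^\perp$, and

$$
BQ\Gamma=\Gamma QB=B\Pi .
$$

**Lemma 6.** *For all such weights, $\|Q\Gamma\|_F\le|\mathcal E|$.*

*Proof.* Take a scalar array $y$, and write $\Gamma y=Sz$ and $J=Q\Gamma y$. Then $J_{ei}=-J_{ej}=\frac{c_e}2(z_i-z_j)$ and $S^\top J=S^\top\Pi y$.

Suppose $z_i>z_j$, and sum the last identity over the vertices $l$ with $z_l\ge z_i$. Internal currents cancel, and all currents leaving this set are nonnegative. Hence $J_{ei}$ is at most the sum of the positive entries of $\Pi y$. This sum equals $\frac12\|\Pi y\|_1\le\sqrt{|\mathcal E|/2}\,|y|$. So each of the $2|\mathcal E|$ rows of $Q\Gamma$ has squared norm at most $|\mathcal E|/2$. ∎

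Put $a_e=2\mu_e/\rho$ and $b_e=\rho/(2L_e)$. In the next lemma, a zero denominator means that the corresponding numerator vanishes.

**Lemma 7.** *Assume $\lambda\nu>0$.*

1. *If $s=Bs$ and $s\perp\mathbf 1$, there is an antisymmetric $J$ with $BJ=s$, $|J|\le M|s|$ and $\sum_e|\hat J_e|^2/a_e\le X|s|^2$.*
2. *If $Bu=0$, there is an $\eta\in u+\operatorname{range}B$ with $|\eta|\le M|u|$ and $\sum_e|\hat\eta_e|^2/b_e\le X|u|^2$.*

*Proof.* For part 1, take $c=a$ and $J=Q\Gamma s$. The smallest nonzero eigenvalue of $BQB$ is $\lambda/\rho$. Therefore $\sum_e|\hat J_e|^2/a_e=\langle s,\Gamma s\rangle\le(\rho/\lambda)|s|^2$. Lemma 6 bounds $|J|$.

For part 2, take $c_e=\min\{1/b_e,N\}$ and $\eta=u-\Gamma Qu$. Lemma 6 gives $|\eta|\le M|u|$. Since $Qu\perp\mathbf 1$, we have $BQ\eta=0$, so $\theta_e=c_e\hat\eta_e$ is a circulation. Let $I_N=\sum_ec_e|\hat\eta_e|^2$. Then

$$
I_N=\langle Q\eta,u\rangle\le|\theta||u|,\qquad |\theta|^2\le\frac2{\rho\nu}\sum_eb_e|\theta_e|^2\le XI_N .
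$$

Hence $I_N\le X|u|^2$. Let $N\to\infty$ and pass to a convergent subsequence of the bounded arrays $\eta$. ∎

We now prove the two inequalities in (7).

**Upper bound.** Assume $\lambda\nu>0$. Lemma 1 provides a fixed point $w^\star=Sz^\star-q^\star$, where $q^\star_{ei}=-q^\star_{ej}=p_e^\star/\rho$.

For one step of (3), put $r=s-x$, $u=w-s$ and $q=2s-w-x=r-u$. The optimality condition for $x$ says that $q$ is antisymmetric and that $\hat q_e$ is a subgradient at $\hat x_e$ of

$$
f_e(\sqrt2\,\cdot)/\rho\ \in\ \mathcal F(a_e,1/b_e).
$$

In particular $r=q+u\perp\mathbf 1$, so the mean of $w$ is conserved. We translate $z^\star$ so that $w^t-w^\star\perp\mathbf 1$ for all $t$.

A tilde will denote the deviation from the value at $w^\star$, where $r=0$. We have $\tilde w=\tilde s+\tilde u$, with $\tilde u=r-\tilde q$ orthogonal to $\tilde s$. Thus, with $D=\langle\tilde q,\tilde x\rangle$,

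$$
\langle r,\tilde w\rangle=|r|^2+D,\qquad
|\tilde w^{t+1}|^2=|\tilde w^t|^2-2\gamma D-\gamma(2-\gamma)|r|^2. \tag{11}
$$

Subgradients of a function in $\mathcal F(\mu,L)$ satisfy

$$
(1+\mu/L)\langle p-p',\xi-\xi'\rangle\ge\mu|\xi-\xi'|^2+|p-p'|^2/L .
$$

This is [25, Theorem 2.1.12] for finite $L$, and strong monotonicity for $L=\infty$. Fix $h\in(0,1]$, and let $a'_e=\min\{a_e,h\}$ and $b_e'=\min\{b_e,h\}$. Since $\mathcal F(a_e,1/b_e)\subset\mathcal F(a_e',1/b_e')$, we obtain

$$
(1+h^2)D\ge D_1+D_2,\qquad D_1=\sum_ea_e'|\hat{\tilde x}_e|^2,\quad D_2=\sum_eb_e'|\hat{\tilde q}_e|^2 .
$$

Apply Lemma 7 to $\tilde s$ and $\tilde u$. This gives

$$
|\tilde s|^2=\langle\tilde x+r,J\rangle,\qquad|\tilde u|^2=\langle r-\tilde q,\eta\rangle .
$$

Let $X'=X+M^2/h$. We have $1/a_e'\le1/a_e+1/h$, and likewise for $b_e'$. By Cauchy–Schwarz,

$$
|\tilde s|\le\sqrt{X'D_1}+M|r|,\qquad|\tilde u|\le\sqrt{X'D_2}+M|r| .
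$$

Hence $|\tilde w|\le\sqrt{X'(1+h^2)D}+\sqrt2M|r|$. Another use of Cauchy–Schwarz yields

$$
|\tilde w|^2\le\Theta\,\big(2\gamma D+\gamma(2-\gamma)|r|^2\big),\qquad
\Theta=\frac{X'(1+h^2)}{2\gamma}+\frac{2M^2}{\gamma(2-\gamma)} .
$$

By (11), each step multiplies $|\tilde w|^2$ by at most $1-1/\Theta$. Therefore $\tau_A(\rho,\gamma)\le1-1/(2\Theta)<1$.

Now choose $h=\min\{1,M/\sqrt X\}$ and $\gamma=2-h$. If $X\le M^2$, then $2\Theta\le8M^2$. If $X>M^2$, then $M^2=h^2X$ and

$$
2\Theta=X\,\frac{(1+h)(1+h^2)+4h}{2-h}\le\frac X2(1+7h)(1+h)\le\frac X2+8M\sqrt X .
$$

**Lower bound.** Here we allow $\lambda\nu=0$, in which case $X=\infty$. Take $k=1$ and $f_e(\xi)=\rho c_e\xi^2/4$, with positive finite weights $c_e\in[a_e,1/b_e]$. Then $q=Qx$ and the iteration is linear.

Given $r\perp\mathbf 1$, define $s=\Gamma(I+Q)r$, $x=s-r$ and $w=s+r-Qx$. Then $w\perp\mathbf 1$, $Bw=s$ and $2s-w=x+Qx$. So $r$ is the residual of the state $w$. On $\mathbf 1^\perp$ the iteration matrix is therefore $I-\gamma H^{-1}$, where

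$$
H=(I-Q)\Gamma(I+Q)+I+Q .
$$

By Lemma 6, $\|H-H^\top\|_F=2\|\Gamma Q-Q\Gamma\|_F\le4M$.

In a Schur triangularization of $H$ on $\mathbf 1^\perp$, the strictly triangular part has Frobenius norm at most $\|H-H^\top\|_F$. Thus $H$ has an eigenvalue of modulus at least $\|H\|-4M$. Since $\gamma<2$,

$$
\frac1{1-\tau_A(\rho,\gamma)}\ge\frac{\|H\|}2-2M. \tag{12}
$$

By the first identity in (11), $\|H\|\ge\langle x,Qx\rangle$ for every unit vector $r\perp\mathbf 1$. We make two choices.

First take $c_e=\max\{a_e,1/N\}$, and let $r$ be a top eigenvector of $\Gamma$. Then $\Gamma Qr=r$, so $x=\Gamma r$. Hence $\langle x,Qx\rangle=\|\Gamma\|$, which tends to $\rho/\lambda$ as $N\to\infty$.

Next take $c_e=\min\{1/b_e,N\}$, and let $r$ be antisymmetric with $\hat r$ a unit circulation attaining $\nu$. Then $Br=0$, so $\langle r,x\rangle=-1$. By Cauchy–Schwarz, $\langle x,Qx\rangle\ge(\sum_e\hat r_e^2/c_e)^{-1}$, which tends to $2/(\rho\nu)$.

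Both choices are admissible for large $N$. Hence (12) gives the lower bound in (7), and it gives $\tau_A(\rho,\gamma)=1$ when $X=\infty$. ∎

Both sides of (7) increase with $X$, whose minimum over $\rho$ is $\sqrt{2/(\lambda\nu)}$. Corollary 3 follows.

## Appendix C: Proof of Theorem 4

Fix an optimal $P$ in (8). Write $\tau=\tau^\star$ and $U=(P-Y)(P+Y)^{-1}$. The lower bound rests on the following consequence of optimality.

**Lemma 8.** *If $\kappa>1$, there are nonzero arrays $y^-,y^+$, with values in some $\mathbb R^r$, such that*

$$
Yy^\pm=\kappa^{\pm1/2}Py^\pm,\qquad|y_e^-|=|y_e^+|\quad\text{for every }e.
$$

*The tension $\xi^-$ associated by (4) with $(y^-,-Yy^-)$ is nonzero.*

*Proof.* By optimality, the extreme eigenvalues of $\bar Y=P^{-1/2}YP^{-1/2}$ are $\kappa^{\pm1/2}$. Let $\Sigma_\pm$ be the convex hull of the vectors $(a_e^2)_e$, where $a$ ranges over the unit eigenvectors for $\kappa^{\pm1/2}$. Both sets are compact subsets of the probability simplex.

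Suppose they are disjoint. Then some $\theta\in\mathbb R^{\mathcal E}$ has positive inner product with all of $\Sigma_-$ and negative inner product with all of $\Sigma_+$. Consider

$$
(I+\epsilon\operatorname{diag}\theta)\,\bar Y\,(I+\epsilon\operatorname{diag}\theta).
$$

By first-order perturbation theory, for small $\epsilon>0$ its smallest eigenvalue is larger than that of $\bar Y$, and its largest is smaller. This contradicts the optimality of $P$.

So $\Sigma_-$ and $\Sigma_+$ share a point. Write this point as a convex combination in each set. Multiply each eigenvector by the square root of its coefficient and by $P^{-1/2}$. The resulting vectors, padded with zeros if necessary, are the coordinates of $y^\pm$. Note that $\langle y^+,Yy^+\rangle=\kappa\langle y^-,Yy^-\rangle$.

Finally, suppose $\xi^-=0$. Then $y^-$, and hence $y^+$, vanishes on the nonsmooth edges. Testing (5) for $y^+$ with the zero tension gives

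$$
\langle y^+,Yy^+\rangle\le\sum_{L_e<\infty}\Delta_e|y^+_e|^2=\sum_{L_e<\infty}\Delta_e|y^-_e|^2=\langle y^-,Yy^-\rangle,
$$

which is impossible for $\kappa>1$. ∎

We now turn to the theorem.

**Upper bound.** Use the norm $\langle n,P^{-1}n\rangle^{1/2}$. The map $n\mapsto m$ in (9) is nonexpansive, because $\partial g$ is monotone. By (8), $U$ has norm at most $\tau$. The fixed point is $m^\star=(P+Y)y^\star$ and $n^\star=Um^\star$. Starting from $n^0=0$, the error in $m$ after $t$ rounds is therefore at most $\tau^t$ times the norm of $m^\star$. The output is a fixed linear function of $m$, and $m^\star$ is a fixed linear function of $(\xi^\star,p^\star)$. This gives $\varepsilon_t\le C_2\tau^t$.

**A hard instance.** There is nothing more to show for the bounds if $\kappa=1$, so assume $\kappa>1$. Define arrays with values in $\mathbb R^{2r}$ by

$$
\phi=P(y^-,y^+),\qquad\psi=P(y^-,-y^+).
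$$

By Lemma 8,

$$
U\phi=\tau\psi,\qquad U\psi=\tau\phi,\qquad\phi_e\perp\psi_e,\qquad|\phi_e|=|\psi_e| .
$$

Fix a $t$-round method and put $T=t+1$. Let $\mathbb R^k$ be the orthogonal sum of *levels* $0,\dots,T$, each a copy of $\mathbb R^{2r}$, and a spare space $\mathcal J$. Choose $\dim\mathcal J$ to be at least $|\mathcal V|$ plus the total number of queries. Write $\phi^\ell,\psi^\ell$ for the copies of $\phi,\psi$ in level $\ell$.

Let $R_e$ exchange $\psi_e^\ell$ with $\phi_e^{\ell+1}$ for $0\le\ell<T$, and fix the orthogonal complement of these vectors. It is the reflection in some subspace $\mathcal S_e$. For a constant $\epsilon>0$, put $o=\epsilon(1-\tau^{2T+2})\phi^0$ and

$$
g_e(y)=\begin{cases}-\tfrac12\langle o_e,y\rangle&\text{if } y\in o_e/(2\rho_e)+\mathcal S_e,\\ +\infty&\text{otherwise.}\end{cases}
$$

By Lemma 1 this defines an instance of (1). The first line of (9) becomes $m_e=R_en_e+o_e$, so the solution satisfies $m^\star=RUm^\star+o$.

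The map $RU/\tau$ permutes $\phi^0,\dots,\phi^T,\psi^T,\dots,\psi^0$ cyclically. Hence

$$
m^\star=\epsilon\sum_{\ell=0}^T\big(\tau^\ell\phi^\ell+\tau^{2T+1-\ell}\psi^\ell\big).
$$

We have $|m^\star|^2\le\epsilon^2|\phi|^2/(1-\tau^2)$. So some $\epsilon$ independent of $t$ ensures $|\xi^\star|^2+|p^\star|^2\le1$.

In the first $r$ coordinates of level $T$, the array $y^\star=(P+Y)^{-1}m^\star$ equals

$$
\epsilon\,\frac{\tau^T+\tau^{T+1}}{1+\kappa^{-1/2}}\;y^- .
$$

Thus the component of $\xi^\star$ in level $T$ has norm at least $\frac\epsilon2\tau^T|\xi^-|$.

**Hiding the last level.** In the variables (4), a query asks for $\alpha'y+\beta'v=n$, where $\alpha'=\alpha+\beta\mu_e>0$ and $\beta'=\beta+\alpha'/\Delta_e>0$. Project this equation onto $\mathcal S_e$ and $\mathcal S_e^\perp$, and use $R_eo_e=o_e$. The answer is then seen to be a linear combination of $n$, $R_en$ and $o_e$, with coefficients that do not depend on these vectors. By Lemma 1, the function value is determined by their inner products.

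We run the method on the instance rotated by an orthogonal map $O$ of $\mathbb R^k$, which we define as the run proceeds. Initially $O$ is defined on level $0$. At the start of round $\ell$ it is defined on levels $0,\dots,\ell-1$ and on a subspace of $\mathcal J$.

When the queries of round $\ell$ arrive, we extend $O$ isometrically to unused directions of $\mathcal J$, so that its range contains all the query vectors. We then extend it to level $\ell$. Each $R_e$ fixes $\mathcal J$ and raises the level by at most one. The answers are therefore determined by the part of $O$ already defined.

After round $t$, we absorb the output vectors $z_i$ in the same way and complete $O$ arbitrarily. The rotated instance is consistent with all the answers, and the output is orthogonal to the image of level $T$. The error is at least $\frac\epsilon2|\xi^-|\tau^{t+1}$, which proves the lower bound.

**Ordinary proximal maps.** The query in (9) has $\alpha,\beta>0$ exactly when $\underline\rho_e<\rho_e<\Delta_e$, where $\underline\rho_e=\mu_e(1-\mu_e/L_e)$. Dropping the tension constraint in (5) gives $Y\succeq\operatorname{diag}(\underline\rho_e)$. Equation (6) gives $Y^{-1}\succeq\operatorname{diag}(1/\Delta_e)$.

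Let $P'$ be obtained by clipping each $\rho_e$ to $[\underline\rho_e,\Delta_e]$. Then

$$
P'\preceq P+\operatorname{diag}(\underline\rho_e)\preceq(\sqrt\kappa+1)Y,\qquad
P'^{-1}\preceq P^{-1}+\operatorname{diag}(1/\Delta_e)\preceq(\sqrt\kappa+1)Y^{-1}.
$$

So (8) holds for $P'$ with $\sqrt\kappa+1$ in place of $\sqrt\kappa$. The convergence time $(\sqrt\kappa+1)/2$ grows by at most $1/2$. A small perturbation moves the penalties into the open intervals. ∎

## Appendix D: Proof of Theorem 5

For a positive definite matrix $A$, write $\|y\|_A^2=\langle y,Ay\rangle$.

**$K\le\sqrt\kappa+1$.** Let $\xi$ be a tension and $p$ a circulation, and put $v_e=(1-\mu_e/L_e)p_e$. For any $y$, with minimizing tension $\xi'$ in (5), we have

$$
\langle v,y\rangle=\langle v,y-\xi'\rangle+\langle v-p,\xi'\rangle
=\sum_{L_e<\infty}\frac{\langle p_e,\ \Delta_e(y_e-\xi'_e)-\mu_e\xi'_e\rangle}{L_e}
\le\|p\|_{1/L}\|y\|_Y .
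$$

Thus $\|v\|_{Y^{-1}}\le\|p\|_{1/L}$. Also $\|\xi\|_Y\le\|\xi\|_\mu$, by (5). Using (8),

$$
\sum_e|\xi_e||v_e|\le\|\xi\|_P\|v\|_{P^{-1}}\le\sqrt\kappa\,\|\xi\|_\mu\|p\|_{1/L}.
$$

The remainder $\sum_e(\mu_e/L_e)|\xi_e||p_e|$ is at most $\|\xi\|_\mu\|p\|_{1/L}$.

**$\sqrt\kappa\le K+1$.** We may assume $\kappa>1$. Take $y^\pm$ from Lemma 8, normalized so that $\|y^\pm\|_P=1$. Let $v^\pm=-Yy^\pm$, and let $\xi^\pm,p^\pm$ be given by (4). Then $\|y^-\|_Y\|y^+\|_Y=1$, and

$$
\sqrt\kappa=\sum_e|y_e^-||v_e^+|
\le\sum_e|\xi^-_e||p_e^+|+\sum_e\Big(\mu_e|\xi_e^-||\xi_e^+|+\frac{|v_e^-||v_e^+|}{\Delta_e}\Big).
$$

By (6) and Cauchy–Schwarz, the last sum is at most $1$. Moreover, $|p^+_e|^2/L_e\le\mu_e|\xi_e^+|^2+|v_e^+|^2/\Delta_e$. So (6) gives $\|p^+\|_{1/L}\le\|y^+\|_Y$ and $\|\xi^-\|_\mu\le\|y^-\|_Y$. The first sum is therefore at most $K$.

The bounds on the convergence time follow from $1/(1-\tau^\star)=(\sqrt\kappa+1)/2$.

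**Comparison with $\kappa_0$.** A cut and a cycle that meet share at least two edges. Testing (10) with the unit tension across the cut and the unit circulation around the cycle gives $K\ge2\sqrt{\kappa_0}/M$.

For the converse, fix an edge $e$ that lies on a cycle. Circulations vanish on all other edges. Put

$$
\bar\mu=\min_{\mathcal B\ni e}\ \max_{e'\in\mathcal B}\mu_{e'},\qquad
\bar L=\max_{\mathcal C\ni e}\ \min_{e'\in\mathcal C}L_{e'},
$$

so that $\bar L/\bar\mu\le\kappa_0$.

The edges with $\mu_{e'}\ge\bar\mu$ meet every cut containing $e$, so they contain a path between the endpoints of $e$. Summing a tension along this path gives $|\xi_e|\le\sqrt{M/\bar\mu}\,\|\xi\|_\mu$.

If $L_e>\bar L$, the other edges with $L_{e'}>\bar L$ do not join the endpoints of $e$. Then $e$ lies in a cut whose other edges all have $L_{e'}\le\bar L$. Conservation across this cut gives $|p_e|\le\sqrt{M\bar L}\,\|p\|_{1/L}$. If $L_e\le\bar L$, the same bound is immediate. Multiplying the two bounds and summing over $e$ gives $K\le M^2\sqrt{\kappa_0}$.

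**Comparison with the gaps.** For $z$ centered as in (2), we have $|\nabla z|^2\le2\sum_id_i|z_i|^2\le(2/\lambda)\|\nabla z\|_\mu^2$. Also $|p|^2\le\|p\|^2_{1/L}/\nu$. Cauchy–Schwarz gives $K\le\sqrt{2/(\lambda\nu)}$. ∎

**The examples.** In (a), Cauchy–Schwarz gives $K^2\le L/\mu$. The matrix $Y$ equals $\mu(L-\mu)/L$ on tensions and $L-\mu$ on circulations, so $\kappa\le L/\mu$. Equality holds in both bounds if there are a nonzero tension and a circulation with $|\xi_e|=|p_e|$ for all $e$.

To construct them, take a nontrivial 2-edge-connected component. Every bridgeless graph has seven subgraphs with even degrees that cover each edge exactly four times [27]. Eulerian orientations of these subgraphs give a circulation in $\mathbb R^7$ with $|p_e|=2$ on the component and $p_e=0$ elsewhere. For the tension, give the vertices of the component mutually orthogonal values of length $\sqrt2$. Give every other vertex the value of the nearest vertex of the component.

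In (b), orient all edges alike. Tensions are then constant and circulations sum to zero. The lengths $|p_e|$ are constrained only by the polygon inequality: none may exceed half of their sum. Normalize the sum to $1$, and let $\theta\le1/2$ be the length on the edge with the largest $L_e$. Then

$$
\|p\|_{1/L}^2\ge\theta^2/L_{\max}+(1-\theta)^2/L_{\rm rest}.
$$

The minimum over $\theta\le1/2$ is $1/\Psi(L)$. It is attained by taking the other lengths proportional to $L_e$. Row (c) follows by exchanging the roles of tensions and circulations.

In (d), tensions have the form $(a,Fa)$ and circulations the form $(-F^\top b,b)$, with $\|\xi\|_\mu=|a|$ and $\|p\|_{1/L}=|b|$. The numerator in (10) is at most $2\sigma|a||b|$. Equality holds for a top pair of singular vectors of $F$.
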